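# The Profile Likelihood of Hyperbolic Curvature in Sparse Hypergraphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hyperbolic hypergraph generators can select their curvature by embedding the data at each candidate value and comparing the maximized likelihoods. We ask what this comparison measures when the hypergraph is sparse. For comparable numbers of nodes and hyperlinks, $M$ in total, and expected degrees that diverge more slowly than $\log M$, we determine the profile log-likelihood to leading order. The result holds for search radii from a constant multiple of $\log M$ up to $M^{o(1)}$. In the plane of curvature $-K$, with homogeneous expected degrees, the maximized log-likelihood exceeds that of the truth by
$$\Big\{1-(s-1)\log\frac{s}{s-1}+o_p(1)\Big\}M\log M,\qquad s=\max\{1,2/\sqrt K\}.$$
This curve increases strictly up to $K=4$, is constant afterwards, and does not involve the true geometry. On any fixed grid in $(0,4]$, maximum likelihood therefore selects the largest value of $K$, whether the data are hyperbolic, Euclidean or pure noise. We extend the result to heterogeneous degrees and to every dimension. We also show that, for an arbitrary bounded-degree hypergraph, the maximized likelihood beyond the critical curvature is governed by the minimum logarithmic arrangement of its incidence graph.

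## 1 Introduction

A hypergraph records interactions among groups of entities, such as proteins in a complex or diagnoses in a patient record. The Hyperbolic Hypergraph Generator (Anonymous, 2027) places nodes and hyperlinks in a hyperbolic space and lets a node join a hyperlink with a probability that decreases with their distance. Its Algorithm 1 maximizes the likelihood over the embeddings and node popularities for each curvature in a grid, and returns the curvature with the best fit.

The consistency theory for this estimator needs two restrictions. The expected degrees must grow faster than the logarithm of the size of the hypergraph, and the fitted embeddings must stay in a ball of fixed radius. Many hypergraphs have small degrees, however, and the algorithm does not confine the embeddings. The exponential volume growth that makes hyperbolic space expressive is then also available for fitting noise.

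In this work, we ask **how much likelihood a given curvature can extract from noise**. The answer is an explicit function of the curvature, and on sparse data it outweighs the evidence for the true geometry.

### 1.1 Related work

**Likelihood theory for latent spaces.** The closest results are the consistency theorems for curvature of Li et al. (2026) for graphs and Anonymous (2027, Proposition E.2) for hypergraphs. Both use bounded latent spaces. For inner-product models with bounded true parameters, Tian et al. (2026) show that gradient descent can dispense with projection onto a bounded set. It is well known that incidental parameters can cause inconsistency (Neyman & Scott, 1948), that sparse random graphs exhibit apparent structure (Guimerà et al., 2004), and that sparsity distorts likelihood ratios (Yan et al., 2014). To our knowledge, the leading constant of the overfitting has not been determined for any hyperbolic latent space model.

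**Hyperbolic geometry and graph layout.** Our critical curvature corresponds to the critical temperature of random hyperbolic graphs (Krioukov et al., 2010) and to the navigable exponent of Kleinberg (2000). Those thresholds describe generated graphs, whereas ours describes the fit to data of another origin. Our proofs use randomly shifted quadtrees (Arora, 1998; see Krauthgamer & Lee, 2006, for negatively curved spaces) and a tree analogue of the nearest-neighbor separators of Miller et al. (1997). The minimum logarithmic arrangement was introduced for graph compression by Chierichetti et al. (2009).

### 1.2 Contribution and organization of the paper

We make three contributions:

1. We determine the profile log-likelihood of sparse random hypergraphs, with its exact leading constant, for every curvature and dimension (Theorem 1).
2. We deduce that the selected curvature is driven by the grid (Corollary 1), and we describe how the search radius affects this conclusion (Propositions 1 and 2).
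3. We give a counterpart that makes no distributional assumption (Theorem 2).

Section 2 introduces the setting and the main theorem. Section 3 treats curvature selection and arbitrary hypergraphs, and Section 4 concludes. All proofs are in Appendix A.

## 2 Fitting latent hyperbolic geometry to sparse hypergraphs

### 2.1 The profile likelihood

Consider a hypergraph with $n$ nodes and hyperlinks $e_1,\dots,e_m$. Its *incidence graph* is the bipartite graph on $V=[n]\sqcup[m]$ with edge set $I=\{(i,j):i\in e_j\}$. We call the elements of $V$ vertices and the elements of $I$ incidences, and write $M=m+n$.

Fix a dimension $d\ge2$, and let $d_1$ be the distance in $d$-dimensional hyperbolic space of curvature $-1$. At curvature $-K$, the generator has logits and log-likelihood
$$\eta_{ij}=\alpha_i-K^{-1/2}d_1(\boldsymbol z_i,\boldsymbol f_j),\qquad \ell=\sum_{(i,j)\in I}\log\sigma(\eta_{ij})+\sum_{(i,j)\notin I}\log\{1-\sigma(\eta_{ij})\},$$
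where $\sigma$ is the logistic function. Let $\ell^*_{K,R}$ be the supremum of $\ell$ over all $\boldsymbol\alpha\in\mathbb R^n$ and all embeddings $\boldsymbol z_i,\boldsymbol f_j$ in a $d_1$-ball of radius $R$.

**Condition 1 (Sparse data).** *As $M\to\infty$, we have $m\asymp n$. The events $\{i\in e_j\}$ are independent, with probabilities $\pi_{ij}\asymp\lambda/M$ uniformly in $i,j$, where $\lambda\to\infty$ and $\lambda=o(\log M)$.*

Conditionally on the true embeddings, this covers the generator with any true curvature, bounded embeddings and $\alpha_i=\log(\lambda/M)+O(1)$. It also covers bounded Euclidean models and constant $\pi_{ij}$. We write $\ell_0$ for the log-likelihood of the true probabilities.

### 2.2 The limiting profile

Define the critical value $K_c=4/(d-1)^2$ and set $s_K=\max\{1,\sqrt{K_c/K}\}$. For $U\subseteq V$, let $\pi_v(U)$ be the expected number of neighbors of $v$ in $U$. For $s\ge1$, put
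$$\phi_s(x)=s(1-e^{-x})-(s-1)x,\qquad \Gamma(s)=\max_{U\subseteq V}\frac1M\sum_{v\in V}\phi_s\big(\pi_v(U)\big).$$
The quantity $\Gamma(s)$ is deterministic and lies in $[0,1]$.

**Theorem 1 (Profile likelihood of curvature).** *Assume Condition 1, fix $K>0$, and let $(3+\sqrt K)\log M\le R\le M^{o(1)}$. Then*
$$\frac{\ell^*_{K,R}-\ell_0}{M\log M}=\Gamma(s_K)+o_p(1).$$
*Moreover, $\Gamma(1)\to1$. If all nodes have the same expected degree and all hyperlinks have the same expected size, then for $s>1$,*
$$\Gamma(s)\to\gamma(s):=1-(s-1)\log\frac{s}{s-1}.$$

In the plane, with $\gamma(1)=1$, the limit takes the following values.

| $K$ | 0.1 | 0.3 | 0.5 | 1 | 2 | $\ge4$ |
|---|---|---|---|---|---|---|
| $\gamma(s_K)$ | 0.08 | 0.15 | 0.20 | $1-\log2\approx0.31$ | 0.49 | 1 |

The formula has a simple interpretation. Choose a small set $U$ of *anchors*, and place every vertex that has a neighboring anchor next to one of them. The probability of that incidence rises from order $\lambda/M$ to a constant, which gains about $\log M$. To be told apart, the anchors must be spread out, so every further incidence with an anchor has probability about $M^{-s}$ and loses $(s-1)\log M$. A vertex with a Poisson($x$) number of neighboring anchors therefore gains $\phi_s(x)\log M$ on average. The main work in the proof is to show that no other configuration does better.

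## 3 Consequences for curvature selection

**Selection on a grid.** The true geometry is worth only $O(\lambda M)=o(M\log M)$ in expected log-likelihood over a constant fit. The term in Theorem 1 therefore decides the comparison.

**Corollary 1 (The grid determines the selection).** *Assume Condition 1. Let $\mathcal K$ be a fixed finite grid, let $R$ satisfy the bounds of Theorem 1 for all $K\in\mathcal K$, and let $\widehat K$ maximize $\ell^*_{K,R}$ over $\mathcal K$. Then*
$$\mathbb P\big(\widehat K\ge\min\{\max\mathcal K,\,K_c\}\big)\to1.$$

For the coarse grid $\{0.1,0.3,1.0\}$ of Anonymous (2027), the selected value in the plane tends to $1.0$, even when the model is correctly specified with $K=0.1$. This does not contradict the experiments in that paper. Its simulations are dense, and its real-data curvatures are chosen by validation.

**The role of the radius.** The upper bound on $R$ is mild, since it permits hyperboloid coordinates as large as $\exp(M^{o(1)})$. Neither bound on $R$ can be dropped, however. With a fixed radius, the same data give a consistent estimate.

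**Proposition 1 (Fixed radius).** *Assume Condition 1. Consider the class of parameters with embeddings in a fixed ball, $K$ in a fixed compact subset of $(0,\infty)$, and $|\alpha_i-\log(\lambda/M)|$ bounded by a constant. Suppose that the truth, with logits $\eta^0$ and curvature $-K_0$, belongs to the class, and that $|K-K_0|^2\le C(mn)^{-1}\sum_{i,j}(\eta_{ij}-\eta_{ij}^0)^2$ throughout the class. Then the maximum-likelihood estimate over the class satisfies $\widehat K\to K_0$ in probability.*

The identifiability assumption follows from Condition 2 of Anonymous (2027), whose consistency statement additionally requires $\lambda/\log M\to\infty$. At the other extreme, every curvature overfits equally to leading order.

**Proposition 2 (Unlimited radius).** *Under Condition 1, $\ell^*_{K,\infty}-\ell_0=\{1+o_p(1)\}M\log M$ for every $K>0$.*

**Arbitrary hypergraphs.** Saturation at $K_c$ does not depend on randomness. The minimum logarithmic arrangement of the incidence graph is
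$$\Lambda=\min_p\sum_{(i,j)\in I}\log|p(i)-p(j)|,$$
where $p$ ranges over the bijections from $V$ to $[M]$.

**Theorem 2 (Saturation for every hypergraph).** *Suppose that $M\ge3$ and that all node degrees and hyperlink sizes lie in $[1,\Delta]$. For every $K>0$ and $d\ge2$, there is a constant $C=C(K,d)$ such that*
$$\ell^*_{K,\infty}\le-\Lambda+C|I|\log(\Delta\log M).$$
*If $K\ge K_c$, then also $\ell^*_{K,\infty}\ge-\Lambda-C|I|\log\log M$.*

For bounded degrees, a constant fit costs about $\log M$ per incidence. Theorem 2 shows that no fixed curvature in any fixed dimension improves on the plane with $K=4$ by more than $O(\log\log M)$ per incidence.

## 4 Conclusion

We have computed the leading term of the profile likelihood of hyperbolic curvature on sparse hypergraphs. It measures the capacity of the latent space to memorize incidences, and this capacity grows until $K=4/(d-1)^2$. A high training likelihood at strongly negative curvature is therefore not, by itself, evidence of hyperbolic structure.

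Our results concern global maxima and do not describe the iterates of gradient descent. Theorem 1 is asymptotic and gives no rate. It leaves open the choice among values $K\ge K_c$, the choice when the radius is unlimited, and the regime $\lambda\asymp\log M$, where signal and overfitting have the same order.

## References

Anonymous. Generative modeling of hypergraphs using latent hyperbolic geometry. Under review at ICLR, 2027.

S. Arora. Polynomial time approximation schemes for Euclidean traveling salesman and other geometric problems. *Journal of the ACM*, 45(5), 1998.

F. Chierichetti, R. Kumar, S. Lattanzi, M. Mitzenmacher, A. Panconesi, and P. Raghavan. On compressing social networks. In *KDD*, 2009.

R. Guimerà, M. Sales-Pardo, and L. A. N. Amaral. Modularity from fluctuations in random graphs and complex networks. *Physical Review E*, 70:025101, 2004.

J. Kleinberg. The small-world phenomenon: An algorithmic perspective. In *STOC*, 2000.

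R. Krauthgamer and J. R. Lee. Algorithms on negatively curved spaces. In *FOCS*, 2006.

D. Krioukov, F. Papadopoulos, M. Kitsak, A. Vahdat, and M. Boguñá. Hyperbolic geometry of complex networks. *Physical Review E*, 82:036106, 2010.

J. Li, G. Xu, and J. Zhu. Hyperbolic network latent space model with learnable curvature. *Journal of the American Statistical Association*, 2026. arXiv:2312.05319.

G. L. Miller, S.-H. Teng, W. Thurston, and S. A. Vavasis. Separators for sphere-packings and nearest neighbor graphs. *Journal of the ACM*, 44(1), 1997.

J. Neyman and E. L. Scott. Consistent estimates based on partially consistent observations. *Econometrica*, 16(1), 1948.

Y. Tian, J. Sun, and Y. He. Bridging theory and practice: Statistical inference for latent space models of networks. arXiv:2605.08677, 2026.

X. Yan, C. Shalizi, J. E. Jensen, F. Krzakala, C. Moore, L. Zdeborová, P. Zhang, and Y. Zhu. Model selection for degree-corrected block models. *Journal of Statistical Mechanics*, P05007, 2014.

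## A Proofs of theoretical results

We first reduce the likelihood to a tree and collect the properties of the random incidence graph that we need. We then prove the two bounds in Theorem 1, followed by the remaining results.

Write $q=d-1$ and $\beta=K^{-1/2}$, so that $s_K=\max\{1,2\beta/q\}$. Constants $c,C>0$ may depend on $K$, $d$ and the constants in Condition 1, but not on the fitted parameters. For $B\subseteq V$, let $\operatorname{vol}(B)$ be the sum of its degrees and $N(B)$ the set of vertices with a neighbor in $B$.

We use the upper half-space $\mathbb R^q\times(0,\infty)$, in which $2\cosh d_1=(|\boldsymbol x-\boldsymbol x'|^2+y^2+y'^2)/(yy')$. Hence
$$e^{d_1}\asymp\frac{D^2}{yy'},\qquad D=\max\{|\boldsymbol x-\boldsymbol x'|,y,y'\}.\tag{1}$$

### A.1 Reduction to a tree

Let $T$ be the tree of dyadic subcubes of $[0,2)^q$, with edges of length $\log2$ and distance $d_T$. A ball of radius $r$ in $T$ contains $O(e^{qr})$ cubes.

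**Lemma A.1.** *Consider any parameters with embeddings in a ball of radius $R\ge1$. There are a map from $V$ into $T$, with image of diameter $O(R)$, and numbers $(a_v)_{v\in V}$ such that the tree logits $\tau_{uv}=a_u+a_v-\beta d_T(u,v)$ satisfy*
$$\ell\le\sum_{(i,j)\in I}\min(\tau_{ij},0)-\frac S2+C|I|,\qquad S=\sum_iS_i,\quad S_i=\sum_j\min(e^{\tau_{ij}},1).\tag{2}$$
*The constant $C$ does not depend on $R$.*

*Proof.* After an isometry, the ball is centered at $\boldsymbol x=(\frac12,\dots,\frac12)$, $y=e^{-R}/4$. It then lies in $[0,1)^q\times[e^{-2R}/4,1/4]$. Draw $\boldsymbol\xi$ uniformly from $[0,1)^q$, and map $(\boldsymbol x,y)$ to the cube that contains $\boldsymbol x+\boldsymbol\xi$ and has side in $[y,2y)$. All images have depth $O(R)$.

For two points, let $D_T$ be the side of the smallest common ancestor of their cubes. By (1), $d_T-d_1=2\log(D_T/D)+O(1)$. We always have $D_T\ge D/\sqrt q$, and $\mathbb P(D_T>t)\le qD/t$ for dyadic $t\ge2D$. Thus $d_T-d_1\ge-C_0$ and $\mathbb E(d_T-d_1)\le C_0$ for a constant $C_0$.

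Fix $\boldsymbol\xi$ with $\sum_I(d_T-d_1)\le C_0|I|$. Set $a_i=\alpha_i-\beta C_0$ for nodes and $a_j=0$ for hyperlinks. Then $\tau\le\eta$ for all pairs, and $\sum_I(\eta-\tau)\le C|I|$. Inequality (2) follows from $\log\sigma(\eta)\le\min(\eta,0)$ and $\log(1+e^\eta)\ge\frac12\min(e^\eta,1)$. □

For $u,v$ on opposite sides of the incidence graph, define the *rank* $k_v(u)$ as the number of $u'$ on the side of $u$ with $\tau_{vu'}\ge\tau_{vu}$. By definition,
$$k_i(j)\min(e^{\tau_{ij}},1)\le S_i.\tag{3}$$
A *$\delta$-partition* divides $V$ into at most $3/\delta$ blocks, each of size at most $\delta M$.

**Lemma A.2.** *(i) For every $b\ge1$, there is a set $W$ of at most $M/b$ cubes such that each component of $T-W$ carries at most $b$ vertices.*

*(ii) For every set $W$ of cubes and every $k>0$, there is a set $X\subseteq V$ with $|X|\le2k|W|$ that contains $u$ whenever $k_v(u)\le k$ and the path from $v$ to $u$ meets $W$.*

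*(iii) For $1/M\le\delta\le1$, there are a $\delta$-partition and a set $X$ with $|X|\le2\delta M$ such that, whenever $k_v(u)\le\delta^2M$, either $u\in X$ or $u$ is in the block of $v$.*

*Proof.* (i) Repeatedly take a deepest cube whose remaining subtree carries more than $b$ vertices, add the cube to $W$, and delete that subtree.

(ii) Put $u$ in $X$ if, for some $w\in W$, at most $k$ vertices $u'$ on its side satisfy $a_{u'}-\beta d_T(w,u')\ge a_u-\beta d_T(w,u)$. Each $w$ contributes at most $k$ vertices per side. If the path from $v$ to $u$ contains $w$, the triangle inequality gives $\tau_{vu'}\ge\tau_{vu}$ for every such $u'$. So $k_v(u)\le k$ implies $u\in X$.

(iii) Apply (i) and (ii) with $b=\delta M$ and $k=\delta^2M$. Take the components as blocks, and make each vertex located on $W$ a singleton. Merge two blocks whenever both have size at most $\delta M/2$. At most $2/\delta+1$ blocks remain. □

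### A.2 Properties of the incidence graph

**Lemma A.3.** *Under Condition 1, for fixed $\epsilon,A>0$, the following hold with probability tending to one.*

*(a) All degrees are at most $\log^2M$, and $\operatorname{vol}(B)\le C\lambda\sqrt{M|B|}$ for every $B$.*

*(b) For every dyadic $\delta\in[1/M,1]$ and every $\delta$-partition, at most $C(M+\lambda M\sqrt\delta)$ incidences lie within blocks.*

*(c) Every $B$ with $|B|\le M^{1-\epsilon}$ contains at most $(1+\epsilon)|B|$ incidences.*

*(d) Uniformly over $|B|\le AM/\lambda$, the set $B$ contains $o(M)$ incidences, and*
$$\operatorname{vol}(B)=\sum_v\pi_v(B)+o(M),\qquad|N(B)|=\sum_v\big(1-e^{-\pi_v(B)}\big)+o(M).$$

*Proof.* A sum of independent indicators with mean $\mu$ is at least $t$ with probability at most $(e\mu/t)^t$.

(a) This tail bound controls the maximum degree. The degrees on one side are independent and have fourth moments $O(\lambda^4)$, so Chebyshev's inequality gives $\sum_v\deg(v)^2\le C\lambda^2M$. Now apply Cauchy–Schwarz.

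(b) There are at most $(3/\delta)^M$ partitions, and each count has mean $O(\lambda M\delta)$. For large $C$, each tail probability is at most $(\sqrt\delta/3)^{2M}$. The union bound gives $O(3^{-M}\log M)$.

(c) The failure probability is at most
$$\sum_{1\le b\le M^{1-\epsilon}}\Big(\frac{eM}b\Big)^b\Big(\frac{C\lambda b}M\Big)^{(1+\epsilon)b}\le\sum_{b\ge1}\big\{e(C\lambda)^{1+\epsilon}M^{-\epsilon^2}\big\}^b=o(1).$$

(d) Since $\lambda\to\infty$, there are $e^{o(M)}$ such sets, and they have $|B|=o(M)$ and $\pi_v(B)=O(1)$. Count the incidences inside $B$, the incidences leaving $B$, and the vertices of $N(B)\setminus B$. Each count is a sum of independent indicators whose mean is $O(M)$ and is within $o(M)$ of the asserted value. By Bernstein's inequality, a deviation of any fixed multiple of $M$ has probability $e^{-\Omega(M)}$. □

By a diagonal argument, there are events of probability tending to one on which these statements hold for each fixed $\epsilon,A$ once $M$ is large. We work on these events. Set $L=\log(M/\lambda)\sim\log M$. Then
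$$|I|=O(\lambda M),\qquad\ell_0=-|I|L+O(\lambda M),\qquad\lambda M=o(ML).\tag{4}$$

### A.3 Proof of Theorem 1: upper bound

Take any parameters and their tree logits. All estimates below are uniform in this choice. Define the sets of well-fitted and poorly fitted incidences,
$$E_t=\{(i,j)\in I:\tau_{ij}\ge-(1-t)L\},\qquad F_\omega=\{(i,j)\in I:\tau_{ij}<-(1+\omega)L\}.$$
By (2) and (4), $\ell-\ell_0\le G+o(ML)$, where
$$G=\sum_I\min(L+\tau_{ij},L)-\frac S2=L\int_0^1|E_t|\,dt-L\int_0^\infty|F_\omega|\,d\omega-\frac S2.\tag{5}$$
We may assume $G\ge0$. Then $S\le2|I|L\le M^{1+o(1)}$, so for $0\le t\le1$,
$$\#\{(i,j)\in[n]\times[m]:\tau_{ij}\ge-(1-t)L\}\le M^{2-t+o(1)}.\tag{6}$$

**Step 1: small gains are negligible.** We claim that, for fixed $\epsilon\in(0,1]$,
$$L\int_0^\epsilon|E_t|\,dt-\frac S2\le C\epsilon ML+O(\lambda M).\tag{7}$$
By (3), $\min(L+\tau_{ij},L)\le\log\{M/k_i(j)\}+\log(S_i/\lambda)$. Hence
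$$L\int_0^\epsilon|E_t|\,dt\le\sum_I\min\Big\{\log\frac M{k_i(j)},\epsilon L\Big\}+\sum_i\deg(i)\log_+\frac{S_i}\lambda.$$
Since $\log_+x\le\sqrt x$, the last sum is at most $\sum_i\{S_i/2+\deg(i)^2/(2\lambda)\}$. The proof of Lemma A.3(a) bounds this by $S/2+O(\lambda M)$.

For the first sum, apply Lemma A.2(iii) with $\delta=2^{-r}$. By Lemma A.3(a,b), at most $C(M+\lambda M2^{-r/2})$ incidences have $k_i(j)\le4^{-r}M$. Summing over the integers $0\le r\le\epsilon L/\log4$ proves (7).

Taking $\epsilon=1$ and using $G\ge0$ in (5), we also obtain
$$|F_\omega|\le CM/\omega.\tag{8}$$

**Step 2: at most about $M$ incidences are well fitted.** Fix $t\in(0,1]$ and $0<\epsilon<t/3$. At most $M^{1-\epsilon+o(1)}$ nodes have $S_i>M^\epsilon$. By (3), an incidence of $E_t$ at any other node has $k_i(j)\le M^{1-2\epsilon}$.

Apply Lemma A.2(iii) with $\delta=M^{-\epsilon}$. The exceptional nodes and the set $X$ have volume $o(M)$ by Lemma A.3(a). The blocks contain at most $(1+\epsilon)M$ incidences by Lemma A.3(c). As $\epsilon$ is arbitrary, $|E_t|\le M+o(M)$. Together with (5) and (7), this gives
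$$\ell^*_{K,\infty}-\ell_0\le\{1+o(1)\}ML,\tag{9}$$
because the radius has not been used. Taking $U=V$ shows that $\Gamma(1)\to1$, so (9) settles the case $s_K=1$. From now on, $s=2\beta/q>1$.

**Step 3: locating the anchors.** Fix a small $\delta>0$. For $\omega>0$, let $U_\omega$ be the set of vertices $v$ for which at most $\delta^2M$ vertices $u$ on the opposite side have $\tau_{vu}\ge-(1+\omega)L$. These sets decrease as $\omega$ increases.

Fix $A\ge1$, and let $B\subseteq U_\omega$ have $|B|\le AM/\lambda$. Let $Y(B)$ count the ordered pairs $(v,u)$ with $v\in B$ that form an incidence outside $F_\omega$. We claim that
$$|F_\omega|\ge\operatorname{vol}(B)-Y(B)-o(M),\qquad Y(B)\le|N(B)|+CA\sqrt\delta M+o(M).\tag{10}$$
The first inequality holds because only the $o(M)$ incidences inside $B$ are counted twice.

For the second, every pair counted by $Y(B)$ has $k_v(u)\le\delta^2M$. By Lemma A.2(iii), $u$ lies in $X$ or in the block of $v$. Call $B'\subseteq B$ a *piece* if $|B'|\le\sqrt\delta M/\lambda$. By Lemma A.3(d) and $x-1+e^{-x}\le x^2/2$, the number of incidences from a piece $B'$ to any set $Z$ is at most
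$$|Z\cap N(B')|+\operatorname{vol}(B')-|N(B')|\le|Z\cap N(B)|+C\sqrt\delta\,\lambda|B'|+o(M).\tag{11}$$

For each block $P$, split $B\cap P$ into as few pieces as possible and apply (11) with $Z=P$. The terms $|Z\cap N(B)|$ from the first piece of each block sum to at most $|N(B)|$. There are at most $2A/\sqrt\delta$ further pieces, and for each this term is at most $\delta M$.

Next, split $B$ afresh into at most $1+2A/\sqrt\delta$ pieces and apply (11) with $Z=X$, where $|X|\le2\delta M$. In both splittings the number of pieces is bounded, and the terms $C\sqrt\delta\lambda|B'|$ sum to at most $CA\sqrt\delta M$. This proves (10).

If $U_\omega$ contained a set $B$ of size $\lfloor AM/\lambda\rfloor$, then (8), (10) and Lemma A.3(d) would give $cA\le C/\omega+1+CA\sqrt\delta+o(1)$. This fails when $A=A(\omega)$ is large and $\delta$ is small. Thus, for all sufficiently small fixed $\delta$,
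$$|U_\omega|\le A(\omega)M/\lambda.\tag{12}$$

**Step 4: well-fitted incidences need an anchor.** Fix $t\in(0,1]$ and $\omega,\omega'>0$ with $\omega+\omega'<(s-1)t$. Let $Q$ be the number of $(i,j)\in E_t$ with $i\notin U_\omega$ and $j\notin U_{\omega'}$. We show that $Q=o(M)$.

Choose $\theta\in(0,1)$ such that $\nu:=\omega+\omega'+\theta<(s-1)t$. Say that a node–hyperlink pair $(i',j')$ *serves* $(i,j)$ if
$$\tau_{ij'}\ge-(1+\omega)L,\qquad\tau_{i'j}\ge-(1+\omega')L,\qquad\tau_{i'j'}<-(1-\theta)L.$$
For each of the $Q$ incidences, at least $\delta^4M^2$ pairs satisfy the first two inequalities. By (6), only $o(M^2)$ pairs fail the third. Therefore a single pair $(i',j')$ serves $Q'\ge\delta^4Q/2$ of these incidences.

Let $\mathsf P$ be the tree path from $i'$ to $j'$, and let $\varrho$ be the least multiple of $\log2$ with $2\beta\varrho\ge(t+\nu)L$. The set $\mathcal W$ of cubes within distance $\varrho$ of $\mathsf P$ satisfies
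$$|\mathcal W|=O(Re^{q\varrho})\le M^{(t+\nu)/s+o(1)}.$$
This is the only use of the upper bound on $R$. We assign to each served incidence a cube $w\in\mathcal W$ with
$$a_i+a_j-\beta\{d_T(i,w)+d_T(w,j)\}\ge-(1-t)L.\tag{13}$$

Let $g$ be the distance between $\mathsf P$ and the path from $i$ to $j$. If $g\le\varrho$, take $w\in\mathcal W$ on the latter path. The left side of (13) is then $\tau_{ij}$, so (13) holds. If $g>\varrho$, the two paths are disjoint, and
$$d_T(i,j')+d_T(i',j)=d_T(i,j)+d_T(i',j')+2g.$$
Consequently, $\tau_{ij}-2\beta g=\tau_{ij'}+\tau_{i'j}-\tau_{i'j'}\ge-(1+\nu)L$. Take $w$ on the segment joining the two paths, at distance $\varrho$ from $\mathsf P$. The left side of (13) equals $\tau_{ij}-2\beta(g-\varrho)\ge-(1-t)L$, as required.

If $(i_1,j_1)$ and $(i_2,j_2)$ are assigned the same cube, then (13) and the triangle inequality give
$$\tau_{i_1j_2}+\tau_{i_2j_1}\ge-2(1-t)L.$$
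There are at least $Q'^2/|\mathcal W|$ such ordered pairs of incidences. By symmetry, at least half of them have $\tau_{i_1j_2}\ge-(1-t)L$. Each $(i_1,j_2)$ arises at most $\log^4M$ times by Lemma A.3(a). Hence (6) yields
$$Q^2\le M^{2-t+(t+\nu)/s+o(1)}.$$
Since $\nu<(s-1)t$, we have $(t+\nu)/s<t$, and $Q=o(M)$.

**Step 5: balancing gains and losses.** Fix a large integer $J$, and put $\epsilon=1/J$ and $\omega'=(s-1)\epsilon/2$. For $r=2,\dots,J-1$, let $t=r\epsilon$ and $\omega=(s-1)(r-1)\epsilon$. Then $U_\omega\subseteq U_{\omega'}$, and (12) applies to both sets with $A=A(\omega')$.

Apply Step 4 to $(\omega,\omega')$ and to $(\omega',\omega)$. With $o(M)$ exceptions, an incidence of $E_t$ with neither end in $U_\omega$ has both ends in $U_{\omega'}$. The set $U_{\omega'}$ contains only $o(M)$ incidences, so $|E_t|\le Y(U_\omega)+o(M)$. By (10) and Lemma A.3(d),
$$\begin{aligned}|E_t|-(s-1)|F_\omega|&\le sY(U_\omega)-(s-1)\operatorname{vol}(U_\omega)+o(M)\\&\le\sum_v\phi_s\big(\pi_v(U_\omega)\big)+CA\sqrt\delta M+o(M)\\&\le M\{\Gamma(s)+CA\sqrt\delta+o(1)\}.\end{aligned}$$
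Both $|E_t|$ and $|F_\omega|$ are nonincreasing in their indices, so
$$\int_{2\epsilon}^1|E_t|\,dt-\int_0^\infty|F_\omega|\,d\omega\le\epsilon\sum_{r=2}^{J-1}\big\{|E_{r\epsilon}|-(s-1)|F_{(s-1)(r-1)\epsilon}|\big\}.$$
With (5) and (7), this gives $G/(ML)\le\Gamma(s)+C\epsilon+CA\sqrt\delta+o(1)$. Let $M\to\infty$, then $\delta\to0$, and finally $J\to\infty$. □

### A.4 Proof of Theorem 1: lower bound and explicit limit

We use the elementary inequality
$$\ell\ge\sum_I\min(\eta_{ij},0)-|I|\log2-\sum_{i,j}e^{\eta_{ij}}.\tag{14}$$

**Choice of anchors.** Put $s=s_K$. If $s>1$, let $U$ attain $\Gamma(s)$. Then $0\le M\Gamma(s)\le sM-c(s-1)\lambda|U|$, so $|U|=O(M/\lambda)$. If $s=1$, let $U$ contain $\lfloor AM/\lambda\rfloor$ vertices from each side. Then $M^{-1}\sum_v\phi_1(\pi_v(U))\ge1-e^{-cA}$, and we let $A\to\infty$ at the end.

**Placement.** Take two unit cubes in $\mathbb R^q$ at distance one. In each, choose $M$ sites from a grid of spacing $\asymp M^{-1/q}$. For every site $\boldsymbol x$, summing over the other sites of its cube gives
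$$\sum_{\boldsymbol x'\ne\boldsymbol x}|\boldsymbol x-\boldsymbol x'|^{-2\beta}\le CM^{2\beta/q}\sum_{1\le r\le CM^{1/q}}r^{q-1-2\beta}\le CM^s\log M.\tag{15}$$
Give distinct sites of the first cube to the nodes in $U$ and the hyperlinks outside $U$. Give distinct sites of the second cube to all other vertices. Then move each vertex of $N(U)\setminus U$ to the site of one of its neighbors in $U$. No vertex changes cube.

Define $h$ and $a>0$ by $h^{2\beta}=M^{-s}/\log M$ and $e^ah^{2\beta}=\lambda/M$. Put the hyperlinks in $U$ at height $he^{-a/\beta}$ and all other vertices at height $h$. Set $\alpha_i=0$ for $i\in U$ and $\alpha_i=a$ otherwise. By (1), the distance of each embedding from $(\boldsymbol0,1)$ is at most
$$\Big\{\frac s{2\beta}+\frac{s-1}\beta+o(1)\Big\}\log M\le(3+\sqrt K)\log M.$$
Also by (1),
$$e^{\eta_{ij}}\asymp\begin{cases}\lambda/M,&\text{if neither end is in }U,\\ \big(h/\max\{h,|\boldsymbol x_i-\boldsymbol x_j|\}\big)^{2\beta},&\text{if exactly one end is in }U,\\ h^{2\beta}e^{-a},&\text{if both ends are in }U.\end{cases}$$

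**Likelihood.** The anchors occupy distinct sites, so (15) gives $\sum_{i,j}e^{\eta_{ij}}=O(\lambda M)$. We compare each term $\min(\eta_{ij},0)$ in (14) with $-L$:

- The $|N(U)\setminus U|$ incidences used in the moves each gain $L-O(1)$.
- Each other incidence with exactly one end in $U$ loses at most $(s-1)L+o(L)$. There are at most $\operatorname{vol}(U)-|N(U)\setminus U|=O(M)$ of them.
- The $o(M)$ incidences inside $U$ each lose $O(L)$.
- The remaining incidences each lose $O(1)$.

By (4) and Lemma A.3(d),
$$\ell-\ell_0\ge L\{s|N(U)|-(s-1)\operatorname{vol}(U)\}-o(ML)=L\sum_v\phi_s\big(\pi_v(U)\big)-o(ML).$$
This proves the lower bound.

**The explicit limit.** For $s>1$, the function $\phi_s$ attains its maximum $\gamma(s)$ at $x_*=\log\{s/(s-1)\}$. Thus $\Gamma(s)\le\gamma(s)$. Suppose that every node has expected degree $\mu_1$ and every hyperlink has expected size $\mu_2$. Form $U$ by including nodes with probability $x_*/\mu_2$ and hyperlinks with probability $x_*/\mu_1$, independently. Each $\pi_v(U)$ has mean $x_*$ and variance $O(\lambda/M)$. Since $\phi_s$ is Lipschitz on $[0,\infty)$, taking expectations gives $\Gamma(s)\ge\gamma(s)-o(1)$. □

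### A.5 Proof of Corollary 1

Write $\phi_s(x)=x-s\psi(x)$, where $\psi(x)=x-1+e^{-x}$ is convex and increasing, and $0\le\psi(x)\le x^2/2$. For a small constant $c$, any set of $\lfloor cM/\lambda\rfloor$ vertices has all $\pi_v(U)\le1/s$. Since $\phi_s(x)\ge x/2$ on $[0,1/s]$, it follows that $\Gamma(s)\ge c_s$ for some constant $c_s>0$.

Let $U$ attain $\Gamma(s)$. Because $\phi_s(x)\le x$, the average of $\pi_v(U)$ is at least $c_s$. For $1\le s'<s$, Jensen's inequality gives
$$\Gamma(s')-\Gamma(s)\ge\frac{s-s'}M\sum_v\psi\big(\pi_v(U)\big)\ge(s-s')\psi(c_s)>0.$$
If $K<\min\{\max\mathcal K,K_c\}$, then $s_K>s_{\max\mathcal K}$. By Theorem 1, $K$ has a strictly smaller profile likelihood than $\max\mathcal K$, with probability tending to one. □

### A.6 Proof of Proposition 1

Fix $\theta>0$, and consider the logit arrays in the class whose mean squared distance from $\eta^0$ is at least $\theta$. The logits are Lipschitz functions of $O(M)$ parameters with bounded ranges. For fixed $\epsilon$, this set of arrays therefore contains an entrywise $\epsilon$-net of size $e^{O(M)}$.

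All probabilities in the class are of order $\lambda/M$. The product formula for Hellinger affinity thus gives $\mathbb Ee^{(\ell-\ell_0)/2}\le e^{-c\theta\lambda M}$ at each net point. Since $\lambda\to\infty$, Markov's inequality and a union bound show that $\ell-\ell_0\le-c\theta\lambda M$ on the whole net, with probability tending to one.

The derivative of $\ell$ in $\eta_{ij}$ is $\mathbf1_{\{i\in e_j\}}-\sigma(\eta_{ij})$, so passing to a net point changes $\ell$ by $O(\epsilon\lambda M)$. For small $\epsilon$, every array under consideration has $\ell<\ell_0$ and is not the maximizer. As $\theta$ is arbitrary, the identifiability assumption completes the proof. □

### A.7 Proof of Proposition 2

The upper bound is (9). For the lower bound, fix $A$ and a set $U_1$ of $\lfloor AM/\lambda\rfloor$ nodes. By Lemma A.3(d), $\Omega(M)$ hyperlinks have no neighbor in $U_1$. Let $U_2$ consist of $\lfloor AM/\lambda\rfloor$ of them, and set $U=U_1\cup U_2$.

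Order each of $U_1$ and $U_2$. Attach every node of $N(U_2)$ to its *first* neighbor in $U_2$, and every hyperlink of $N(U_1)$ to its *last* neighbor in $U_1$. List the resulting clusters in four groups: the remaining nodes as singletons, the stars centered in $U_2$, the stars centered in $U_1$, and the remaining hyperlinks as singletons. By construction, if a node of cluster $k$ belongs to a hyperlink of cluster $l$, then $k\le l$.

Work in a hyperbolic plane inside the latent space, with $h^{2\beta}=\lambda/M$ and $y_0=2^{-M}h$. Place the nodes of cluster $k$ at $(2^{-k},2^{-k}h)$, with $e^{\alpha_i}=(2^{-k}h/y_0)^\beta$. Place the hyperlinks of cluster $l$ at $(2^{-l},y_0)$. By (1), $e^{\eta_{ij}}$ is of order $1$ if $k=l$, of order $\lambda/M$ if $k<l$, and $O(\lambda/M)$ if $k>l$.

Exactly $|N(U)|$ node–hyperlink pairs lie within clusters, and all of them are incidences. By (4), (14) and Lemma A.3(d),
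$$\ell-\ell_0\ge L|N(U)|-O(\lambda M)\ge\{1-e^{-cA}-o(1)\}ML.$$
Let $A\to\infty$. □

### A.8 Proof of Theorem 2

Lemmas A.1 and A.2 are deterministic and apply here. Since no vertex is isolated, $M\le2|I|$.

**Upper bound.** We have $\deg(i)\log S_i-S_i/2\le\deg(i)\log\{2\deg(i)\}$. Hence (2) and (3) give
$$\ell\le-\sum_I\log k_i(j)+|I|\log\Delta+C|I|.\tag{16}$$
Let $W_r$ be the union of the sets in Lemma A.2(i) for $b=2^r,2^{r+1},\dots$, so that $|W_r|\le2M/2^r$. Partition $V$ by the components of $T-W_r$, with vertices on $W_r$ as singletons. These partitions are nested, so there is an ordering $p$ in which all their blocks are intervals. If $|p(i)-p(j)|\ge2^r$, the path from $i$ to $j$ meets $W_r$.

For integers $t,l\ge0$, consider the incidences with $2^t\le k_i(j)<2^{t+1}$ and $|p(i)-p(j)|\ge2^lk_i(j)$. By Lemma A.2(ii) applied to $W_{t+l}$, their hyperlinks lie in a set of size at most $8M2^{-l}$. Summing over $t$, at most $C\Delta|I|2^{-l}\log M$ incidences have $|p(i)-p(j)|\ge2^lk_i(j)$. Therefore
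$$\Lambda-\sum_I\log k_i(j)\le\sum_{l\ge0}\min\{|I|,\,C\Delta|I|2^{-l}\log M\}\le C|I|\log(\Delta\log M).$$
Combining this with (16) proves the upper bound.

**Lower bound.** Let $K\ge K_c$, so that $\zeta=2^{q/(2\beta)}\ge2$. Let $p$ attain $\Lambda$, let $k$ be the least integer with $2^{qk}\ge M$, and draw $\xi$ uniformly from $\{0,\dots,2^{qk}-1\}$. Write $p(v)+\xi$ in base $2^q$, and read its digits as vectors $\boldsymbol b_0,\dots,\boldsymbol b_k\in\{0,1\}^q$. Place $v$ at $\boldsymbol x_v=\sum_l\zeta^l\boldsymbol b_l$ and height one, and set $\alpha_i=-\log\log M$.

Let $l(i,j)$ be the highest position at which the digits of $i$ and $j$ differ. Then $|\boldsymbol x_i-\boldsymbol x_j|^{2\beta}\le C2^{ql(i,j)}$. Moreover, $\mathbb P\{l(i,j)\ge r\}\le|p(i)-p(j)|2^{-qr}$. Hence some value of $\xi$ gives $\sum_I\log2^{ql(i,j)}\le\Lambda+C|I|$, and by (1),
$$\sum_I\min(\eta_{ij},0)\ge-\Lambda-C|I|\log\log M.$$

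It remains to bound $\sum_{i,j}e^{\eta_{ij}}$. If $\zeta>2$, the highest differing digit dominates and $|\boldsymbol x_i-\boldsymbol x_j|^{2\beta}\ge c2^{ql(i,j)}$, while at most $2^{q(l+1)}$ vertices $j$ have $l(i,j)=l$. If $\zeta=2$, then $2\beta=q$ and the $\boldsymbol x_v$ are distinct points of $\mathbb Z^q$. In both cases, $\sum_j|\boldsymbol x_i-\boldsymbol x_j|^{-2\beta}\le C\log M$. Thus $\sum_{i,j}e^{\eta_{ij}}=O(M)$, and (14) completes the proof. □
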